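# Sharp parametrices from translates of one Gaussian for Schrödinger equations with quadratic Hamiltonians

Claude

*Autonomous unpublished manuscript*

**Abstract.** Waters built a parametrix for time dependent harmonic oscillators by approximating the initial data with real translates of $e^{-|x|^2}$ and propagating each term. We determine how many translates this takes. Let $e^{|x|^2}u_0$ range over the unit ball of $H^s(\mathbb R^d)$, $s>0$, and let the real centers and complex coefficients depend freely on $u_0$. The worst $L^2(\mathbb R^d)$ error with $N$ terms has exact order $N^{-s/2}$ for $d=1$, $(\log N)^sN^{-s/2}$ for $d=2$, and $N^{-s/d}$ for $d\ge3$. Thus the plane is the only dimension with a logarithmic loss. There the upper bound comes from a holomorphic curve of high genus, and the matching lower bound from a multiscale Monge–Ampère estimate.

**MSC classes:** 41A30, 41A25, 35Q41, 32U15

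## 1. Introduction

We first recall where the question comes from. Consider

$$i\partial_tu=\left(-\kappa_1(t)\Delta+\kappa_2(t)|x|^2\right)u,\qquad u(0,x)=u_0(x),\qquad x\in\mathbb R^d.\tag{1.1}$$

The flow is unitary and takes Gaussians to Gaussians. Hence every approximation

$$u_0(x)\approx\sum_{j=1}^Nc_je^{-|x-a_j|^2},\qquad a_j\in\mathbb R^d,\tag{1.2}$$

in $L^2(\mathbb R^d)$ gives an explicit parametrix with the same error. This is the basis of Theorems 1 and 2 of Waters [19]. Following Calcaterra and Boldt [4], those theorems expand the data in Hermite functions and replace derivatives of the Gaussian by finite differences on a grid. It is remarked in [19] that a least squares approximation might need fewer terms. Our goal is to find out how few.

Hermite functions of degree $m$ oscillate at frequency about $\sqrt m$, so the grid uses about $K^{2d}$ Gaussians to resolve frequency $K$. This corresponds to the rate $N^{-s/(2d)}$. The same count appears in the fixed width schemes of Mhaskar [14, 15] and of Hangelbroek and Ron [10, Section 2], and we know of no better published rate for (1.2) on the whole space. For $d=1$, Erdélyi's Bernstein inequality [8] shows that $N$ translates reach only frequency $C\sqrt N$. That case is therefore essentially known, and we include it for completeness.

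Larger dictionaries have also been studied. With variable widths one obtains $N^{-s/d}$ [10], and sharp results on the line are in [6]. Lower bounds for complex centers are in [5].

We show that the number of terms needed for frequency $K$ is of order

$$\Phi(K)=\begin{cases}K^2,&d=1,\\ K^2(\log K)^2,&d=2,\\ K^d,&d\ge3.\end{cases}$$

By duality, the problem is to choose few points of $i\mathbb R^d$ so that every entire function of Gaussian growth vanishing at them is small on a large part of $\mathbb R^d$. We put the points on a holomorphic curve which carries smallness from scale $K$ down to scale one. For $d\ge3$ the losses along the way are summable. The following heuristic guides both proofs in the plane. With $LK^2$ points, each of the $\log K$ scales costs $\sqrt L\,K^2$, so that $L\approx(\log K)^2$.

Several tools are borrowed. The curve in the plane is made by opening nodes, in the spirit of Traizet [18]. Envelopes with logarithmic poles were studied by Berman [2] and by Ross and Witt Nyström [17]. Lemma 5 is modeled on the monotonicity of positive currents near a totally real plane [3], and Lemma 6 uses Kiselman's attenuation of singularities [13].

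## 2. Background and Main Theorems

### 2.1. Time dependent oscillators

Let $\kappa_1\in C^1([0,T])$ be positive and $\kappa_2\in C([0,T])$ nonnegative. Then (1.1) has a unitary propagator $U(t)$ on $L^2(\mathbb R^d)$ [16, Theorem 1.2]. Put

$$g(x)=e^{-|x|^2},\qquad g_a(x)=g(x-a),\qquad \phi_a(t)=U(t)g_a.$$

Let $\Sigma_N$ be the set of complex linear combinations of at most $N$ functions $g_a$ with $a\in\mathbb R^d$. Distances to $\Sigma_N$ are taken in $L^2(\mathbb R^d)$, and $\hat k(\xi)=\int e^{-ix\cdot\xi}k(x)\,dx$. Positive constants $c,C$ may change from line to line. They depend only on fixed parameters such as $d$ and $s$.

### 2.2. Statement of the Main Theorems

Let $\mathcal K^s=\{gk:\|k\|_{H^s(\mathbb R^d)}\le1\}$. Every compactly supported $H^s$ function has a nonzero multiple in this class.

**Theorem 1.** *Let $d\ge1$ and $s>0$. For $N\ge2$,*

$$c\,\varepsilon_N^s\le\sup_{f\in\mathcal K^s}\operatorname{dist}(f,\Sigma_N)\le C\varepsilon_N^s,\qquad \varepsilon_N=\begin{cases}N^{-1/2},&d=1,\\ N^{-1/2}\log N,&d=2,\\ N^{-1/d},&d\ge3.\end{cases}$$

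*The lower bound still holds if the supremum is restricted to smooth $f$ supported in the unit ball.*

A single narrow bump already has the full cost.

**Theorem 2.** *Fix a Schwartz function $\varphi$ with $\hat\varphi>0$, and put $f_K(x)=K^{d/2}\varphi(Kx)g(x)$. There is $\eta_0>0$ such that, for $0<\eta<\eta_0$ and $K\ge2$, the least $N$ with $\operatorname{dist}(f_K,\Sigma_N)\le\eta$ lies between $c\,\Phi(K)$ and $C_\eta\Phi(K)$.*

The consequence for (1.1) is in Section 6. Both theorems follow from two statements about entire functions on $\mathbb C^d$.

**Definition 1.** Let $A\subset i\mathbb R^d$ be finite.

- $A$ *$n$-reaches* $p\in\mathbb C^d$ if every entire $F$ with $F|_A=0$ and $|F(z)|\le e^{|\operatorname{Im}z|^2}$ satisfies $|F(p)|\le e^{-n}$.
- $A$ *$B$-misses* $\xi\in\mathbb R^d$ if some entire $F$ satisfies $F|_A=0$, $F(\xi)=1$ and $|F(z)|\le Be^{3|z-\xi|^2}$.

**Proposition 1.** *For $K\ge2$ and $n\ge1$ there are $A\subset i\mathbb R^d$ with $\#A\le Cn\Phi(K)$, and $E\subset\{\xi\in\mathbb R^d:|\xi|\le CK\}$ of measure at least $cK^d$, such that every point of $E$ is within distance $C$ of a point $n$-reached by $A$.*

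**Proposition 2.** *Let $K\ge2$ be a power of two. If $A\subset i\mathbb R^d$ and $\#A\le c\,\Phi(K)$, then $A$ $C$-misses every point of a subset of $Q_0=[20K,21K]^d$ of measure at least $K^d/2$.*

## 3. Proof of Theorems 1 and 2, Reduction to Entire Functions

In this section we assume the two propositions.

**Lemma 1.** *Fix an integer $q\ge1$. There is $\delta_0>0$ such that the following holds for $0<\delta\le\delta_0$ and $K\ge2$. If $k\in L^2$ and $\hat k$ is supported in $K/2\le|\xi|\le K$, then*

$$\operatorname{dist}(gk,\Sigma_N)\le C\delta^q\|k\|_2\quad\text{for some }N\le C(\log\delta)^2\,\Phi(K/\delta).$$

*Proof.* Take $A,E$ from Proposition 1 with parameters $K/\delta$ and $n=q\log(1/\delta)$. After removing a small ball, $\delta E$ lies in an annulus $c_1K\le|\xi|\le C_1K$ and still has measure at least $cK^d$.

Let $O$ be a Haar distributed orthogonal matrix divided by an independent uniform number in $[c_1,2C_1]$. Each $\xi\in\operatorname{supp}\hat k$ lies in $\delta OE$ with probability at least $c$. Averaging over $\lceil C\log(1/\delta)\rceil$ independent copies $O_l$, we find a choice for which the part of $\hat k$ outside $E'=\bigcup_l\delta O_lE$ has norm at most $\delta^q\|\hat k\|_2$. We discard this part, and put

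$$A'=\bigcup_l\delta O_l\left(A+i\{0,\dots,q-1\}^d\right).$$

Let $\phi$ be a unit vector orthogonal to all $g_a$ with $a\in\frac i2A'$. It suffices to prove $|\langle gk,\phi\rangle|\le C\delta^q\|k\|_2$.

The function $F(z)=\int e^{iz\cdot x}g\bar\phi\,dx$ vanishes on $A'$. For real $\xi$ put $m(\xi)=\|e^{-i\xi\cdot x}\phi\|_{H^{-d}}$. Then $\int m^2\,d\xi\le C$, and

$$|F(z)|\le\|e^{i(z-\xi)\cdot x}g\|_{H^d}\,m(\xi)\le Cm(\xi)e^{|z-\xi|^2}.$$

Thus $F_\xi(z)=F(z)e^{-(z-\xi)\cdot(z-\xi)}/(Cm(\xi))$ is bounded by $e^{2|\operatorname{Im}z|^2}$.

Suppose $\xi=\delta O_l\xi'$ with $\xi'\in E$, and let $p$ be an $n$-reached point with $|p-\xi'|\le C$. Put $\tilde F(z)=F_\xi(\delta O_lz)$. For small $\delta_0$, Definition 1 applies to a fixed multiple of $\tilde F(\cdot+iv)$, for each $v\in\{0,\dots,q-1\}^d$. Hence $|\tilde F(p+iv)|\le C\delta^q$.

The derivatives of $\tilde F$ of order $q$ are $O(\delta^q)$ at bounded distance from $\mathbb R^d$. So its Taylor polynomial of degree $q-1$ at $p$ is $O(\delta^q)$ on the grid $p+iv$, and by Lagrange interpolation also at $\xi'$. Therefore $|F(\xi)|\le C\delta^qm(\xi)$ on $E'$. Since $\langle gk,\phi\rangle=(2\pi)^{-d}\int\hat kF\,d\xi$, the Cauchy–Schwarz inequality finishes the proof. ∎

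*Proof of the upper bounds.* Let $\|k\|_{H^s}\le1$ and let $L\ge1$ be an integer. Discarding the frequencies above $2^L$ costs $C2^{-Ls}$. To the block $2^{l-1}<|\xi|\le2^l$, $1\le l\le L$, apply Lemma 1 with $\delta=\delta_02^{-(L-l)/2}$ and $q\ge2s+2$. The error is at most $C2^{-Ls}2^{-(L-l)}$, and the number of terms is at most $C(L-l+1)^22^{-(L-l)}\Phi(2^L)$.

The block $|\xi|\le1$ differs from its Taylor polynomial of degree $L-1$ by at most

$$C|x|^L/L!\le C2^{-Ls}e^{2^s|x|}.$$

The product of that polynomial with $g$ is a combination of derivatives of $g$, hence an $L^2$ limit of finite differences with $L^d$ centers.

In total, $C\Phi(2^L)$ terms give error $C2^{-Ls}$. This is the upper bound in Theorem 1. The upper bound in Theorem 2 follows because $cK^{-s}f_K\in\mathcal K^s$. ∎

*Proof of the lower bounds.* Let $a_1,\dots,a_N\in\mathbb R^d$ with $N\le c\,\Phi(K)$. Apply Proposition 2 to $A=\{-ia_j/4\}$, with $K$ rounded down to a power of two. We obtain a $1$-separated set $S$ of missed points, with $cK^d\le\#S\le CK^d$ and $|\xi|\le CK$ on $S$. Let $F_\xi$ be the functions in Definition 1, and put

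$$G(z)=\sum_{\xi\in S}F_\xi(z)\,\overline{F_\xi(\bar z)}\,e^{-7(z-\xi)\cdot(z-\xi)}.$$

Then $G|_A=0$. On $\mathbb R^d$ each term is nonnegative, and it is at least $1/2$ on a ball of radius $c$ about $\xi$. Each term is bounded by $Ce^{13|\operatorname{Im}z|^2-|\operatorname{Re}z-\xi|^2}$.

Write $G(z/8)=\int e^{iz\cdot x}m(x)\,dx$. A shift of contour and Plancherel's theorem give

$$\int e^{-2y\cdot x}|m(x)|^2\,dx\le CK^de^{26|y|^2/64},\qquad y\in\mathbb R^d.$$

Integrating against $e^{-|y|^2/2}dy$ shows that $\phi=\bar m/g$ has norm at most $CK^{d/2}$. Moreover $\langle g_{a_j},\phi\rangle=e^{-|a_j|^2}G(-ia_j/4)=0$, while

$$\langle f_K,\phi\rangle=(2\pi)^{-d}K^{-d/2}\int\hat\varphi(\xi/K)\,G(\xi/8)\,d\xi\ge cK^{d/2}.$$

Hence $\operatorname{dist}(f_K,\Sigma_N)\ge c$, which proves the lower bound in Theorem 2.

For Theorem 1, take $K=C/\varepsilon_N$ and $\varphi=g\cdot(\varphi_0*\varphi_0)$, where $\varphi_0\ne0$ is real, even, smooth and has small support. Then $\hat\varphi>0$, and $cK^{-s}f_K$ is the required function. ∎

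## 4. Construction of the Centers, Proof of Proposition 1

We may assume that $K$ is large. For $d=1$, take $N\ge64K^2+n$ points of $i[-1,1]$. On the disc $|z|\le8K$ we have $|F|\le e^{64K^2}$, and each Blaschke factor of this disc is at most $1/4$ on $[-K,K]$. So the whole interval is $n$-reached.

### 4.1. A rational curve for $d\ge3$

For odd $\beta$, put $\varrho=2\beta^2$, and put $p_b=b-i\beta$ for integers $|b|<\beta/2$. Let $k$ be the least odd integer above $C_1\beta/\log\beta$, and define

$$\Psi(\sigma)=3\left(\frac\sigma\varrho\right)^k\prod_b\frac{\sigma}{\sigma-p_b}.$$

**Lemma 2.** *For a suitable absolute constant $C_1$ and all large odd $\beta$:*

*(a) $|\Psi(\sigma)|>1$ for $|\sigma|\ge\varrho$.*

*(b) $(|\sigma|/\varrho)^{\beta+k}\le|\Psi(\sigma)|\le1$ for $|\sigma|\le1$, and $\Psi$ maps $i[-1,1]$ into itself.*

*(c) For each $b$, there is a holomorphic right inverse $\theta_b$ of $\Psi$ near $\{|\tau|\ge e^{-\beta}\}$, with $|\theta_b-p_b|<e^{-\beta}$.*

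*Proof.* We have $\beta\le|p_b|\le2\beta-1$. In (a) the product has modulus at least $(1+1/\beta)^{-\beta}>1/3$. For (b), use $1\le|\sigma-p_b|\le\varrho$ and pair $b$ with $-b$.

On the circle $|\sigma-p_b|=e^{-\beta}$ we have

$$\prod_{b'\ne b}|\sigma-p_{b'}|\ge2^{-\beta}\left(\left(\tfrac{\beta-1}2\right)!\right)^2\ge(c\beta)^\beta.$$

Thus $|\Psi|\le C^\beta\beta^{-k}<e^{-\beta}$ there, if $C_1$ is large. The circle encloses exactly one pole. By the argument principle, each $\tau$ with $|\tau|\ge e^{-\beta}$ has exactly one preimage inside it. This proves (c). ∎

Choose powers of three $P_0<\dots<P_m$ such that $P_0$ is large but bounded, $K\le P_m<3K$, and

$$P_i^{1/6}\le P_{i+1}/P_i\le P_i^{1/5}.$$

To do so, start from $P_m=3^x$ and iterate $x\mapsto x-\lfloor x/6\rfloor$.

There are $J=md$ levels. Level $j=id+l$, $1\le l\le d$, has step $r_j=P_i$, base $\beta_j=P_{i+1}/P_i$, and direction $e_j$ equal to the $l$th coordinate vector. Let $k_j,\varrho_j,\Psi_j$ correspond to $\beta_j$, and put $\beta_{J+1}=\beta_J$. Define

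$$\sigma_J=\sigma,\qquad\sigma_{j-1}=\Psi_j(\sigma_j),\qquad\gamma(\sigma)=\sum_{j=1}^Jr_j(\sigma_j+i\beta_j)e_j.$$

Let $A$ be the image under $\gamma$ of $N$ distinct imaginary parameters of modulus at most $e^{-\beta_{J+1}}$. By (b), $A\subset i\mathbb R^d$.

Every point of $P_0\mathbb Z^d\cap(-P_m/2,P_m/2)^d$ can be written as $\xi=\sum r_jb_je_j$ with integers $|b_j|<\beta_j/2$. Fix such a point, and let $F$ be as in the definition of reaching.

Given $\sigma_j$ with $|\sigma_j|\ge e^{-\beta_{j+1}}$, recover the higher variables with the branches $\theta_{b_{j+1}},\dots,\theta_{b_J}$, and put $u_j(\sigma_j)=\log|F(\gamma)|$. For $j\ge1$ consider the compact set

$$D_j=\{\sigma_j:|\sigma_j|\ge e^{-\beta_{j+1}},\ |\Psi_j(\sigma_j)|\le1\}.$$

On $D_j$ we have $|\sigma_j|\le\varrho_j$, and all lower variables lie in the unit disc. The higher terms of $\gamma$ differ from their real targets by at most $\sum_l r_le^{-\beta_l}\le C$. Hence $u_j$ is subharmonic near $D_j$, and $u_j\le B_j:=Cr_j^{14/5}$ on $D_j$.

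Define $n_0=n$ and

$$n_j=(\beta_j+k_j)\left(1+\frac{\log\varrho_j}{\beta_{j+1}}\right)(n_{j-1}+B_j),\qquad N=\lceil2(n_J+B_J)\rceil.$$

We claim that

$$u_j\le-n_j\beta_{j+1}\quad\text{on }|\sigma_j|=e^{-\beta_{j+1}},\qquad0\le j\le J.\tag{4.1}$$

For $j=J$, Blaschke factors of the unit disc give $u_J\le B_J+N\log(2e^{-\beta_{J+1}})$, which suffices. Suppose (4.1) holds for some $j\ge1$. By (b) and the definition of $n_j$,

$$u_j\le B_j+(n_{j-1}+B_j)\log|\Psi_j|$$

on the small circle. This inequality also holds where $|\Psi_j|=1$, so it holds on $D_j$ by the maximum principle. Evaluating at $\theta_{b_j}(\tau)$ with $|\tau|=e^{-\beta_j}$ gives (4.1) for $j-1$.

The case $j=0$ shows that $A$ $n$-reaches a point within distance $C$ of $\xi$. It remains to count. Since $\sum_j1/\log r_j\le C$, the product of the factors $(1+k_j/\beta_j)(1+\log\varrho_j/\beta_{j+1})$ is bounded. Also $\prod_{l<j}\beta_l\ge cr_j^d$. As $d\ge3$,

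$$N\le CK^d\Big(n+\sum_jr_j^{14/5-d}\Big)\le CnK^d.$$

This proves Proposition 1 for $d\ge3$. ∎

### 4.2. A curve of high genus for $d=2$

We may take $K=2^J$. Define progressions of spacing $2^{j+1}$ by

$$X_j=2^j(2\mathbb Z+1)\quad(-1\le j<J),\qquad X_j=2^{j+1}\mathbb Z\quad(j=J,J+1).$$

For $0\le j\le J$, the *lines of level $j$* are $\mathbb C\times\{x\}$ if $J-j$ is even, and $\{x\}\times\mathbb C$ otherwise, where $x\in X_j$. Let $\zeta$ be the free coordinate on such a line. Its *inlets* are the points $\zeta\in X_{j+1}$, and its *outlets* are the points $\zeta\in X_{j-1}$. These points are at least $2^{j-1}$ apart. Put $r_j=2^j/20$.

For $0\le j<J$, a *node of level $j$* is a crossing of a line of level $j+1$ with a line of level $j$. It is an outlet of the first line, called its $+$ side, and an inlet of the second, called its $-$ side. All other crossings are ignored.

Choose $x_j\in X_j$. On a line of level $j$ put

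$$h_j(\zeta)=4^{j-1}\log\left|2\sin\frac{\pi(\zeta-x_{j-1})}{2^j}\right|-4^j\log\left|2\sin\frac{\pi(\zeta-x_{j+1})}{2^{j+2}}\right|.$$

The growth of the two terms cancels, so $|h_j|\le C4^j$ at distance at least $c2^j$ from the inlets and outlets. The flux of $h_j$ from each inlet is shared equally by four outlets. We now open the nodes while keeping these fluxes exactly.

**Lemma 3.** *There are a Riemann surface, a holomorphic map $\gamma$ from it to $\mathbb C^2$, and a function $h$ on it, with the following properties. The constants do not depend on $J$.*

*(a) The surface consists of one sheet for each line and one neck for each node. A sheet is its line with a disc of radius $\frac23r_l$ removed about each node of level $l$. The map $\gamma$ is within $C2^j$ of the inclusion on a sheet of level $j$, and within $C2^j$ of the node on a neck of level $j$.*

*(b) The function $h$ is harmonic except at the inlets of level $J$ and the outlets of level $0$, where it has the singularities of $h_J$ and $h_0$. Outside the discs of radii $r_J$ and $r_{-1}$ about these respective points, $4^j\le h\le C4^j$ on sheets and necks of level $j$.*

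*(c) The construction is periodic under $\Gamma=2^{J+2}\mathbb Z^2$. On the sheet of $\mathbb C\times\{0\}$, we have $\gamma(\zeta)\in i\mathbb R^2$ for imaginary $\zeta$.*

*Proof.* **The linear problem.** Index the nodes of level $j$ by $\nu\in X_{j+1}\times X_j$. Let $\mathcal W_j$ be the Wiener algebra of functions $\sum_\theta c_\theta e^{i\theta\cdot\nu}$, normed by the infimum of $\sum|c_\theta|$. Let $\mathcal L_j$ be the Banach algebra of Laurent series $\sum f_k\tau^k$ with $f_k\in\mathcal W_j$ and norm $\sum2^{|k|}\|f_k\|$. We work with families $f=(f_j^\pm)_{0\le j<J}$, $f_j^\pm\in\mathcal L_j$, in the maximum norm.

Such a family assigns a Laurent series to each side of each node, in the variable $\tau=(\zeta-\zeta_\nu)/r_j$. For $p=1,2$, multiply the principal parts at level $j$ by $2^{pj}$ and add them along each line, with symmetric summation. Call the sum $S_pf$. Expand it again at each node and divide by the weight of that node. This gives a family $\mathcal C_pf$, and $\mathcal C_pf-f$ consists of power series. We claim that

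$$\|\mathcal C_pf\|\le C\|f\|,\qquad|S_pf|\le C2^{pj}\|f\|\ \text{ on sheets of level }j.\tag{4.2}$$

Only two adjacent levels of nodes occur on a line. By the definition of the norms, it suffices to treat a single term $e^{i\theta\cdot\nu}\tau^{-k}$. For $k\ge2$ the sum converges absolutely. For $k=1$ we use

$$\sum_{m\in\mathbb Z}\frac{e^{i\vartheta m}}{\zeta-m}=\frac{\pi e^{i(\vartheta-\pi)\zeta}}{\sin\pi\zeta}\qquad(0<\vartheta<2\pi),$$

with $\pi\cot\pi\zeta$ for $\vartheta=0$. These functions are uniformly bounded away from their poles.

In all cases the sum is $O(2^k)$ on the sheet. At any node on the line, the sum minus its principal part there is $O(1)$ on $|\tau|\le3$. As a function of that node, it is a character times a sequence of period at most four. Cauchy's estimates now prove (4.2).

**The fixed point.** At a node of level $j$ write

$$h_{j+1}=4^j(\log|\tau|+\operatorname{Re}\psi^+),\qquad h_j=4^j(-\log|\tau|+\operatorname{Re}\psi^-)$$

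on its two sides, where $\psi^\pm$ are power series with real coefficients. They are bounded on $|\tau|\le3$ and have period at most four in the node index, so $\|\psi\|\le C$.

For unknown families $E,D$ put

$$f=\mathcal C_1E,\qquad G=f-E,\qquad B=\psi+\mathcal C_2D-D,\qquad\kappa=B^-(0)-B^+(0).$$

Here $G$ and $B$ consist of power series. For small $\epsilon>0$ consider the system

$$E^\pm=\frac{\epsilon e^\kappa}{\tau-G^\mp\circ f^\pm},\qquad D^\pm=\pm\log\left(1-\frac{G^\mp\circ f^\pm}{\tau}\right)+B^\mp\circ f^\pm-B^\mp(0).\tag{4.3}$$

For $\|f\|\le1$ we have $\|G\circ f\|\le\|G\|$ and $\|B\circ f-B(0)\|\le\|B\|\,\|f\|$. Give pairs $(E,D)$ the norm $\max(\epsilon^{-1/2}\|E\|,\|D\|)$. By (4.2), the right sides of (4.3) define a holomorphic map from the unit ball into the ball of radius $C\sqrt\epsilon$. For small $\epsilon$, independent of $J$, Cauchy's estimates make it a contraction of the ball of radius $1/2$. So it has a unique fixed point.

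The map commutes with translation by $\Gamma$. It also commutes with the reflection

$$E_\nu(\tau)\mapsto-\overline{E_{-\nu}(-\bar\tau)},\qquad D_\nu(\tau)\mapsto\overline{D_{-\nu}(-\bar\tau)}.$$

By uniqueness the fixed point has these symmetries.

**The surface.** On a sheet of level $j$, let $\gamma$ be the graph of $S_1E/20$ over the line, and put

$$h=W_j+h_j+\operatorname{Re}S_2D,\qquad W_j=\tfrac13\,4^j\log(1/\epsilon).$$

At a node of level $j$, let $r_ja$ and $r_jb$ be the displacements in $\mathbb C^2$ along its $+$ and $-$ lines. The neck is the curve

$$\left(a-G^-(b)\right)\left(b-G^+(a)\right)=\epsilon e^\kappa,\qquad|a|,|b|<\tfrac32,\tag{4.4}$$

and $\gamma$ is the inclusion there. It is smooth because the two factors are local coordinates.

For $2/3<|a|<3/2$, Rouché's theorem shows that (4.4) has exactly one solution $b$. By (4.3) it is $f^+(a)$. So this part of the neck coincides with an annulus of the $+$ sheet. Likewise the part with $|b|>2/3$ is the annulus $a=f^-(b)$ of the $-$ sheet. We glue along these annuli.

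On the neck put

$$h=W_{j+1}+4^j\left(\log|a-G^-(b)|+\operatorname{Re}\left[B^+(a)+B^-(b)-B^-(0)\right]\right).$$

Use (4.3), (4.4) and $W_{j+1}-W_j=4^j\log(1/\epsilon)$. On the two annuli this formula becomes, respectively,

$$W_{j+1}+4^j\left(\log|a|+\operatorname{Re}(B^++D^+)\right),\qquad W_j+4^j\left(-\log|b|+\operatorname{Re}(B^-+D^-)\right).$$

Since $B+D=\psi+\mathcal C_2D$, these agree with the definitions on the sheets.

Finally, $|h-W_j|\le C4^j$ on the sheets outside the discs in (b), with $C$ independent of $\epsilon$. Fix $\epsilon$ small. This gives (b) on the sheets, and the maximum principle gives it on the necks. Part (a) follows from (4.2), and (c) from the symmetries. ∎

*Proof of Proposition 1 for $d=2$.* Let $M=C_2J$, with $C_2$ large. Cut each sheet of level $j$ off at $|\operatorname{Im}\zeta|=M2^j$. Remove the closed discs of radius $r_{-1}$ about the outlets of level $0$, and call them *holes*. On the resulting surface $\mathcal S$, the function $h$ is positive and superharmonic, and

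$$|\operat{Im}\gamma|^2\le CM^2h.\tag{4.5}$$

Let $o$ be the point $\zeta=0$ on the sheet of $\mathbb C\times\{0\}$. Let $\mathcal G(\cdot,o)$ be the Green function of $\mathcal S$, normalized by the singularity $-\log|\zeta|$, and let $\mu$ be harmonic measure at $o$. The quotient $\mathcal S/\Gamma$ is the interior of a compact bordered surface, so $\mu$ is a probability measure. The Green function $\tilde{\mathcal G}$ of the quotient satisfies

$$\mathcal G\le\tilde{\mathcal G}\le4^{-J}h.$$

On a strip $2^j<|\operatorname{Im}\zeta|<M2^j$ of level $j$, the function $\tilde{\mathcal G}$ is harmonic, is at most $C4^{j-J}$, and vanishes on the outer edge. Comparison with a linear function bounds its normal derivative there by $C4^{j-J}/(M2^j)$. These edges have total length at most $C4^J2^{-j}$ in the quotient. Hence the edges of level $j$ have $\mu$-measure at most $C/M$. For large $C_2$, the holes therefore carry measure at least $3/4$. Also

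$$\int|\operatorname{Im}\gamma|\,d\mu\le C+C\sum_{j\le J}2^j\le CK.$$

To locate this measure we use the argument of Kolmogorov's weak type inequality. For $R>0$ put

$$P(x+iy)=1-\operatorname{Re}\frac R{R+|y|+ix}.$$

Then $P\ge0$, and $P\ge1/2$ for $|x|\ge R$. The function $P-|y|/R$ is harmonic off the real axis, and its derivative in $|y|$ is nonpositive on that axis. So it is superharmonic, and it is nonpositive on $i\mathbb R$. Composing with a coordinate $\gamma_l$ gives

$$\mu(|\operatorname{Re}\gamma_l|\ge R)\le CK/R.$$

Thus the $O(K^2)$ holes within distance $CK$ of the origin carry measure at least $1/2$.

By Green's formula, the measure of a hole is $1/\log2$ times the mean of $\mathcal G(\cdot,o)$ on the concentric circle of radius $2r_{-1}$. This is at most $CK^{-2}$. Consequently, for at least $cK^2$ of these holes, that circle contains a point $p$ with $\mathcal G(p,o)\ge cK^{-2}$.

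Choose $N$ distinct imaginary points $o_m$ on the sheet of $o$, so close to $o$ that $\mathcal G(p,o_m)\ge\frac12\mathcal G(p,o)$ for all these $p$. Put $A=\{\gamma(o_m)\}\subset i\mathbb R^2$. If $F$ is as in the definition of reaching, then $\log|F\circ\gamma|-CM^2h$ is subharmonic, is nonpositive by (4.5), and has logarithmic poles at the $o_m$. Therefore

$$\log|F(\gamma(p))|\le CM^2h(p)-\sum_m\mathcal G(p,o_m)\le CM^2-cNK^{-2}.$$

This is at most $-n$ for $N=\lceil CnK^2(\log K)^2\rceil$. The centers of the holes are $1$-separated points of $\mathbb R^2$, and each $\gamma(p)$ is within distance $C$ of the center of its hole. This proves the proposition. ∎

## 5. Lower Bounds, Proof of Proposition 2

Write $N=\#A$. By decreasing $c$, we may assume that $K$ is large and $A$ is nonempty.

### 5.1. Dimensions other than two

For $d=1$, $N\le K^2$ and $\xi\in Q_0$, take

$$F(z)=\prod_{a\in A}(1+t_a)e^{-t_a},\qquad t_a=\frac{z-\xi}{\xi-a}.$$

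Since $|(1+t)e^{-t}|\le e^{|t|^2/2}$ and $|\xi-a|\ge K$, the set $A$ $1$-misses $\xi$.

In general, consider the Fock space with norm $\|F\|^2=\pi^{-d}\int|F|^2e^{-|z|^2}$ and normalized reproducing kernels $k_z$. Let $\Pi$ be the orthogonal projection onto the span of the $k_a$, $a\in A$. Put

$$w_A(z)=-\log(1-\|\Pi k_z\|^2),\qquad Y=\{w_A\ge1\}.$$

The function $w_A$ is finite and continuous off $A$, and

$$e^{|z|^2-w_A(z)}=\max\{|F(z)|^2:F|_A=0,\ \|F\|\le1\}.\tag{5.1}$$

**Lemma 4.** *The set $Y$ is covered by $CN$ unit balls. The function $|z|^2-w_A$ is plurisubharmonic, and $w_A\ge-\log|z-a|^2$ for $a\in A$. If $d=2$ and $|\operatorname{Re}z_1|\ge1$, then $w_A(z)\le4N^2$.*

*Proof.* Since $|\langle k_z,k_\zeta\rangle|=e^{-|z-\zeta|^2/2}$, the function $\|\Pi k_z\|$ is $1$-Lipschitz. It exceeds $3/4$ on $Y$, and its square has integral $\pi^dN$. So a $1$-separated subset of $Y$ has at most $CN$ points.

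Plurisubharmonicity follows from (5.1). Also $1-\|\Pi k_z\|^2\le1-e^{-|z-a|^2}\le|z-a|^2$.

For the last assertion, use $F(\zeta)=k_z(\zeta)\prod_a(\zeta_1-a_1)/(z_1-a_1)$ in (5.1). It satisfies $|F(z)|^2=e^{|z|^2}$ and

$$\|F\|^2\le\pi^{-2}\int e^{2N|\zeta|-|\zeta|^2}\le4e^{2N^2}.\qquad∎$$

If $\xi\in\mathbb R^d\setminus Y$ and $F$ is extremal in (5.1) at $\xi$, then $F(z)e^{-(z-\xi)\cdot\xi}/F(\xi)$ is bounded by $e^{1/2+|z-\xi|^2/2}$. So $A$ $2$-misses $\xi$. Since $Y\cap\mathbb R^d$ has measure at most $CN$, this proves Proposition 2 for $d\ge3$.

### 5.2. Envelopes in the plane

Now let $d=2$, $y=\operatorname{Im}z$, $dd^c=i\partial\bar\partial$ and $\omega=dd^c|z|^2$. We write $|\cdot|$ also for Lebesgue measure, and $\mathbb D(\xi,r)$ for the polydisc with center $\xi$ and radius $r$.

For $0<\lambda\le1$, call $w\ge0$ *$\lambda$-admissible* if $|z|^2-w$ is plurisubharmonic and $w\ge-\lambda\log|z-a|^2-O(1)$ near each $a\in A$. Convexity of radial maxima makes the $O(1)$ uniform over all such $w$. Taking the regularized upper envelope of the functions $|z|^2-w$ therefore gives a smallest $\lambda$-admissible function $w_\lambda$. It increases with $\lambda$, and $w_\lambda\le w_A$. The set $\Omega_\lambda=\{w_\lambda>0\}$ is open.

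If $z$ is at distance more than $2$ from $Y$, we may replace $w_1$ by $\min(w_1,|\cdot-z|^2)$ on the ball of radius $2$ about $z$. Minimality gives $w_1(z)=0$. Hence

$$|\Omega_1|\le CN.\tag{5.2}$$

We use two published facts.

1. By the balayage argument of Bedford and Taylor [1], $(\omega-dd^cw_\lambda)^2=0$ on $\Omega_\lambda\setminus A$.
2. If $\psi\le|z|^2$ is locally bounded and plurisubharmonic, then $(dd^c\psi)^2=\omega^2$ on $\{\psi=|z|^2\}$. This is the theorem of Di Nezza and Trapani [7]. It is stated on compact Kähler manifolds. To apply it on a ball, extend $\psi$ to $\mathbb P^2$ by a maximum with a function $C\log(1+|z|^2)-C'$.

For $R>0$ put

$$v=\min(w_\lambda,R^2),\qquad\theta=\omega-dd^cv\ge0,\qquad\mathcal T=v(\omega+\theta),\qquad e_{\lambda,R}=\mathcal T\wedge\omega.$$

The second fact, applied to $|z|^2-v$ and $|z|^2-v/2$, gives $\theta^2=\theta\wedge\omega=\omega^2$ off $\Omega_\lambda$. Hence

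$$dd^c\mathcal T=\omega^2-\theta^2\le\mathbf 1_{\Omega_\lambda}\omega^2,\qquad\mathbf 1_{\Omega_\lambda}\theta\wedge\omega=\mathbf 1_{\Omega_\lambda}\omega^2-dd^cv\wedge\omega.\tag{5.3}$$

By the first fact, the inequality in (5.3) is an equality on every open set where $w_\lambda\le R^2$.

For a dyadic square $Q\subset\mathbb R^2$ of side $\ell$, let $\widehat Q$ be the concentric polydisc of radius $10\ell$. Let $2Q$ be the concentric square of side $2\ell$.

**Lemma 5.** *If $50\rho\le R\le\ell$, then*

$$\frac{e_{\lambda,R}(\{\operatorname{Re}z\in2Q,\ |y|\le50\rho\})}{\rho R}\le C\int_{\Omega_\lambda\cap\widehat Q}\left(\frac{|y|}R\mathbf 1_{|y|\le3R}+\frac R\ell\right).$$

*Proof.* Write $e=e_{\lambda,R}$. Let $0\le\eta\le1$ be a cutoff with $|D^2\eta|\le CR^{-2}$. Use $v\le R^2\mathbf 1_{\Omega_\lambda}$ and the second formula in (5.3), and integrate by parts. This gives

$$\int\eta\,de\le CR^2|\Omega_\lambda\cap\operatorname{supp}\eta|.\tag{5.4}$$

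Let $\chi$ be a cutoff at scale $\ell$, equal to one on $2Q$ and supported in $3Q$. Let $\chi_0$ be a cutoff equal to one on the unit disc and supported in its double. Put

$$\Theta=\chi(\operatorname{Re}z)\,\chi_0(y/R)\left(\sqrt{\rho^2+|y|^2}-\rho\right).$$

Then $0\le\Theta\le|y|\mathbf 1_{|y|\le2R}$. The last factor is convex, with Hessian at least $c/\rho$ on $|y|\le50\rho$. Therefore

$$dd^c\Theta\ge\left(\frac c\rho\,\chi\mathbf 1_{|y|\le50\rho}-\frac CR\,\chi\mathbf 1_{R\le|y|\le2R}-\frac C\ell\,\mathbf 1_{\operatorname{supp}\Theta}\right)\omega.$$

Pair this with the positive current $\mathcal T$. By (5.3), the left side contributes at most $C\int_{\Omega_\lambda}\Theta$. By (5.4), the two negative terms contribute at most

$$CR\,|\Omega_\lambda\cap\widehat Q\cap\{R/2\le|y|\le3R\}|+CR^2\ell^{-1}|\Omega_\lambda\cap\widehat Q|.$$

Divide by $R$. ∎

**Lemma 6.** *Let $0<\delta<\lambda\le1$ and $R\ge50$. Each coordinate projection of $\{w_{\lambda-\delta}>8R^2\}\cap\mathbb D(\xi,r)$ has area at most*

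$$C\delta^{-1}R^{-2}\,e_{\lambda,R}(\mathbb D(\xi,r+1)).$$

*Proof.* Put $t=R^2$. Fix one coordinate direction, and use $\zeta$ for the displacement from $z$ along the complex line in that direction. Let $m_u(s)$ be the mean of a function $u$ over $|\zeta|=s$. Define

$$\tilde w(z)=\sup_{0<s<1}\left[m_{w_\lambda}(s)+1-s^2-\delta\log s^{-2}\right]\ge0.$$

Kiselman's minimum principle [12] says that if $\Psi(z,\tau)$ is plurisubharmonic for $\operatorname{Re}\tau<0$ and independent of $\operatorname{Im}\tau$, then $\inf_\tau\Psi$ is plurisubharmonic. Apply it to the circle means of $|z|^2-w_\lambda$, with $s=|e^\tau|$, minus $2\delta\operatorname{Re}\tau$. It shows that $|z|^2-\tilde w$ is plurisubharmonic. Taking $s=|z-a|$ near $a\in A$ shows that $\tilde w$ is $(\lambda-\delta)$-admissible. So $w_{\lambda-\delta}\le\tilde w$.

For $u=w_\lambda$ or $u=v$, the function $u+16-|\zeta|^2$ is superharmonic and nonnegative on $|\zeta|\le4$. Its means are concave in $\log s$, so its mean at $2s$ is at least half its mean at $s$. The Poisson formula on $|\zeta|=2s$ then gives

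$$u\ge\tfrac16m_u(s)-16\quad\text{on }|\zeta|\le s\le1.\tag{5.5}$$

Suppose $w_{\lambda-\delta}(z)>8t$. Then $m_{w_\lambda}(s)\ge8t-1+\delta\log s^{-2}$ for some $s<1$. By concavity, $m_{w_\lambda}(s')\ge8t-1$ at $s'=\max(s,e^{-4t/\delta})$. By (5.5), $v=t$ on $|\zeta|\le s'$. There are two cases.

If $m_v(1)\ge t/2$, then $v\ge t/24$ on the unit disc by (5.5).

Otherwise, choose $s_1\in(s',1)$ with $m_v(s_1)=t/2$. Then $v\ge t/24$ on $|\zeta|\le s_1$. By Jensen's formula, the Riesz measure $\sigma$ of $|\zeta|^2-v$ gives this disc mass at least $(t/2)/\log(s_1/s')\ge\delta/8$.

In both cases, with $dA$ denoting area,

$$\int_{|\zeta|<1}v\,(dA+d\sigma)\ge c\,\delta t.$$

The measure $e_{\lambda,R}$ dominates a constant multiple of the integral of $v(dA+d\sigma)$ over all parallel lines. Integrating over the other coordinate proves the lemma. ∎

Call a dyadic square $Q$ of side $\ell$ *$(\lambda,\Lambda)$-light* if

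$$w_\lambda\le\ell^{10}\ \text{ on }\widehat Q,\qquad|\Omega_\lambda\cap\widehat Q|\le\Lambda^2\ell^2.$$

**Lemma 7.** *Let $Q$ be $(\lambda,\Lambda)$-light, with $\ell$ larger than an absolute constant. Let $0<\delta<\lambda$ and $50\le\Lambda'\le\log\ell$. Then $Q$ is covered by $(\lambda-\delta,\Lambda')$-light dyadic subsquares with sides in $[\ell^{1/4},\ell^{1/2}]$, except for a set of measure at most*

$$\frac{C\Lambda^2}{\delta\Lambda'\log\ell}\,|Q|.$$

*Proof.* Let $\rho$ run over the powers of two in $[\ell^{1/4},\ell^{1/2}]$. Put $R=\Lambda'\rho$ and

$$\mathcal E(\xi,\rho)=\frac{(e_{\lambda,R}+e_{\lambda-\delta,5R})(\mathbb D(\xi,33\rho))}{R^2\rho^2}.$$

The integrands in Lemma 5 have a bounded sum over $\rho$. Since $\Omega_{\lambda-\delta}\subset\Omega_\lambda$, Fubini's theorem gives

$$\int_Q\sum_\rho\mathcal E(\xi,\rho)\,d\xi\le\frac{C\Lambda^2}{\Lambda'}\,|Q|.\tag{5.6}$$

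Write $w=w_{\lambda-\delta}$ and $M(r)=1+\sup_{\mathbb D(\xi,r)}w$. At these scales $1\le M\le1+\ell^{10}$. So there is an absolute constant $C_3$ such that, for each $\xi$, at least half of the scales satisfy $M(32\rho)\le C_3M(16\rho)$.

Let $\alpha$ be a small absolute constant. By (5.6), every $\xi$ outside a set of the stated measure has one such scale with $\mathcal E(\xi,\rho)\le\alpha\delta$. Fix this $\xi$ and $\rho$.

By Lemma 6, the two projections $E_1,E_2$ of the open set $\{w>8R^2\}\cap\mathbb D(\xi,32\rho)$ have area at most $C\alpha\rho^2$. Let $\chi\ge0$ be smooth, zero on $|\zeta|\le16$, and one on $|\zeta|\ge24$. On the disc $|\zeta-\xi_l|<32\rho$ put

$$b_l(\zeta)=\chi\left(\frac{\zeta-\xi_l}\rho\right)+\frac C{\rho^2}\int_{E_l}\log\frac{64\rho}{|\zeta-\zeta'|}\,dA(\zeta').$$

This function is continuous and nonnegative, and for large $C$ it is superharmonic on $E_l$. By Cauchy–Schwarz, $b_l\le C\sqrt\alpha$ on $|\zeta-\xi_l|\le16\rho$.

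Inside $\mathbb D(\xi,32\rho)$, replace $w$ by

$$w'=\min\left(w,\ 8R^2+M(32\rho)\,[b_1(z_1)+b_2(z_2)]\right).$$

Near the boundary nothing changes. Where $w>8R^2$, the function $|z|^2-w'$ is locally a maximum of plurisubharmonic functions. At every other point it equals its minorant $|z|^2-w$, and so satisfies the submean inequality. Thus $w'$ is admissible, and $w'=w$ by minimality. For small $\alpha$ we obtain

$$M(16\rho)\le1+8R^2+\tfrac12M(16\rho).$$

Hence $w\le(5R)^2\le\rho^{10}$ on $\mathbb D(\xi,16\rho)$.

On this polydisc, (5.3) is therefore an equality for the parameters $(\lambda-\delta,5R)$. Testing it with a cutoff gives

$$|\Omega_{\lambda-\delta}\cap\mathbb D(\xi,11\rho)|\le C\rho^{-2}e_{\lambda-\delta,5R}(\mathbb D(\xi,16\rho))\le C\alpha R^2\le\Lambda'^2\rho^2.$$

So the dyadic square of side $\rho$ containing $\xi$ is $(\lambda-\delta,\Lambda')$-light. ∎

*Proof of Proposition 2 for $d=2$.* Fix a small $\eta_1>0$ and a large $K_0$. If $N\le cK^2(\log K)^2$ with $c$ small enough, then $Q_0$ is $(1,\eta_1\log K)$-light, by Lemma 4 and (5.2).

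Given a $(\lambda,\Lambda)$-light square $Q$ of side $\ell\ge K_0$, put $\eta(Q)=\Lambda/\log\ell$. Apply Lemma 7 with

$$\delta=\sqrt{\eta(Q)},\qquad\Lambda'=\max(50,\Lambda/64),$$

keep the maximal subsquares it provides, and repeat. At each step $\lambda$ decreases by $\sqrt{\eta(Q)}$, and we discard measure at most $C\sqrt{\eta(Q)}\,|Q|$.

A child $Q'$ of side $\ell'$ satisfies

$$\sqrt{\eta(Q')}\le\tfrac14\sqrt{\eta(Q)}+\sqrt{50/\log\ell'},\qquad\log\ell'\le\tfrac12\log\ell.$$

So along any nested chain of squares with sides at least $K_0$,

$$\sum\sqrt{\eta(Q)}\le2\sqrt{\eta_1}+C/\sqrt{\log K_0}.$$

Choose $\eta_1$ and $K_0$ to make this bound small. Then Lemma 7 applies at every step, $\lambda$ stays above $1/2$, and at most half of $Q_0$ is discarded. Each remaining $\xi$ lies in a light square of side less than $K_0$. Thus $w_{1/2}\le K_0^{10}$ on the unit ball about $\xi$.

Translate such a point $\xi$ to the origin. Hörmander's theorem [11, Theorem 4.4.2] states that, for plurisubharmonic $\psi$ and a $\bar\partial$-closed $(0,1)$-form $f$ in the weighted space, the equation $\bar\partial u=f$ has a solution with

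$$\int|u|^2e^{-\psi}(1+|z|^2)^{-2}\le\int|f|^2e^{-\psi}.$$

Take $\psi=4(|z|^2-w_{1/2})+4\log|z|$ and $f=\bar\partial\chi$, where $\chi$ is a fixed cutoff in the unit ball, equal to one near zero. The right side is bounded by a constant.

Near $0$ and near each point of $A$, the function $u$ is holomorphic, and $e^{-\psi}$ is at least a positive multiple of the inverse fourth power of the distance to that point. So $u$ vanishes at these points. Thus $F=\chi-u$ is entire, $F(0)=1$ and $F|_A=0$. Since

$$\int|F|^2e^{-4|z|^2}(1+|z|^2)^{-4}\le C,$$

the mean value inequality gives $|F(z)|\le Ce^{3|z|^2}$. Hence $A$ $C$-misses $\xi$. ∎

## 6. Applications

The packets $\phi_a$ are explicit for all times, in the form used by Hagedorn [9]. Let

$$\mathsf q'=2\kappa_1\mathsf p,\qquad\mathsf p'=-2\kappa_2\mathsf q,\qquad\mathsf q(0)=1,\qquad\mathsf p(0)=2i.$$

The quantity $\operatorname{Im}(\mathsf p\bar{\mathsf q})=2$ is conserved, so $\mathsf q$ never vanishes. Substitution in (1.1) gives, with a continuous choice of the root,

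$$\phi_a(t,x)=\mathsf q^{-d/2}\exp\left(\frac{i\mathsf p}{2\mathsf q}|x|^2+\frac{2a\cdot x}{\mathsf q}-|a|^2+4i|a|^2\int_0^t\frac{\kappa_1}{\mathsf q^2}\,dt'\right).$$

**Corollary 1.** *For $s>0$, $N\ge2$, and $\kappa_1,\kappa_2$ as in Section 2.1,*

$$c\sqrt T\,\varepsilon_N^s\le\sup_{u_0\in\mathcal K^s}\ \inf_{c_j\in\mathbb C,\ a_j\in\mathbb R^d}\Big\|u-\sum_{j=1}^Nc_j\phi_{a_j}\Big\|_{L^2((0,T)\times\mathbb R^d)}\le C\sqrt T\,\varepsilon_N^s.$$

*The constants depend only on $d$ and $s$. The same bounds hold if $c_j$ and $a_j$ may depend measurably on time.*

*Proof.* By unitarity, the error at time $t$ equals $\|u_0-\sum c_jg_{a_j}\|_2$. Apply Theorem 1. ∎

**Example 1.** Take $d=2$ and $u_0=Ke^{-(K^2+1)|x|^2}$, which is $f_K$ with $\varphi=g$. For the free equation, the harmonic oscillator, or the Caldirola–Kanai oscillator, a parametrix made of the $\phi_a$ with a fixed small error needs a number of packets of exact order $K^2(\log K)^2$.

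## 7. Conclusions

Theorem 1 determines, up to constants, how far the number of terms in the approximation and parametrix theorems of [19] can be reduced on $\mathcal K^s$.

The coefficients are necessarily large. For $v=\sum c_jg_{a_j}$ we have $|\hat v(\xi)|\le C\sum|c_j|e^{-|\xi|^2/4}$, while most of the $L^2$ norm of $\hat f_K$ lies in $|\xi|\ge cK$. Relative error $1/2$ therefore forces $\sum|c_j|\ge ce^{cK^2}$. We make no claim of numerical stability, and our results do not enlarge the class of positive combinations used in the observability theorems of [19].
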